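# Contextual Bandits in Reactive Worlds: The Price of Unknown Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the values of $N$ policies drift by at most $V\ge1$ in total over $T$ rounds, a learner that knows $V$ can achieve dynamic regret $\tilde O(V^{1/3}T^{2/3})$, with only logarithmic dependence on $N$. We determine what is possible when $V$ is unknown and the environment reacts to the learner. For budgets in $[1,T^{1/20}]$, a nondecreasing regret bound $B(\cdot)$ is achievable up to logarithmic factors if and only if
$$B(V)^2\,B(V')\ge VT^2\qquad\text{whenever } V'\le V\le N^{3/2}V'.$$
Not knowing a budget in $[1,\bar V]$ therefore costs a factor $\tilde\Theta(\min\{N^{1/6},\bar V^{1/9}\})$. This is polynomial in the number of policies, even with two actions. It also follows that the parameter-free bound $\sqrt V\,T^{2/3}$ of Luo, Wei, Agarwal and Langford cannot be improved in this setting until $V$ reaches $N^{3/2}$, and can be improved beyond that point.

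## 1 Introduction

Regret bounds for contextual bandits normally involve the number of policies $N$ only through $\ln N$ (Auer et al., 2002). Luo et al. (2018) showed that this remains true under drift. They compete with the best policy of each round, and measure drift by the reward variation $\Delta$, the total movement of the policy values. Their baseline Exp4.S has the optimal regret $\tilde O(\Delta^{1/3}T^{2/3}+\sqrt T)$ when tuned to $\Delta$. Without this knowledge they obtain $\tilde O((\sqrt\Delta+1)T^{2/3})$, one of a family of incomparable bounds.

These guarantees for Exp4.S persist when the environment responds to the learner's past actions. The better parameter-free methods, starting with Ada-BinGreedy in the same paper, assume that it does not. We ask how far the bounds of Exp4.S can be improved without that assumption.

The answer is that a learner can resolve the variation up to a factor $N^{3/2}$, and no more finely. Between two budgets within this factor, the trade-off made by Exp4.S is optimal (Theorem 1). This is also the only obstruction: we give an algorithm, Ada-Exp4.S, that attains every regret bound consistent with it (Theorem 2). Table 1 lists two consequences.

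| Objective | Exp4.S | Ada-Exp4.S and matching lower bound |
|---|---|---|
| Worst ratio to $V^{1/3}T^{2/3}$ over $V\in[1,\bar V]$ | $\bar V^{1/9}$ | $\min\{N^{1/6},\bar V^{1/9}\}$ |
| Regret at budget $V$, given regret $T^{2/3}$ at budget $1$ | $\sqrt V\,T^{2/3}$ | $(\min\{\sqrt V,N^{3/4}\}+V^{1/3})\,T^{2/3}$ |

*Table 1: Guarantees against adaptive adversaries, with logarithms omitted.*

The results cover every $N\ge2$, any constant number of actions, and budgets up to $T^{1/20}$. We have not optimized this last exponent. The lower bound applies to all learners, including improper and inefficient ones. It uses an adaptive adversary, whereas Luo et al. state their results for an oblivious one. It also uses a particular feature of their measure $\Delta$: the context distribution may change at no charge if the policy values stay fixed.

**Related work.** Against oblivious adversaries, the tuning problem was studied by Karnin and Anava (2016) and Luo et al. (2018). Optimal rates were then obtained by Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021). The contextual bounds in the last two papers use total variation and are logarithmic in $N$. Zhang (2026) treats an unknown number of comparator switches.

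The closest lower bound is due to Marinov and Zimmert (2021), and was extended by Qian and Wei (2026). It shows that an adaptive adversary forces a trade-off between static and switching regret. That is a conflict between two benchmarks, and it already occurs with two arms. Ours concerns one benchmark at two levels of drift, and disappears for bounded $N$. We borrow from Marinov and Zimmert the coordinate policies on the hypercube and the idea of timing changes by the number of exploratory plays.

Moment matching is a classical source of statistical lower bounds (Lepski et al., 1999; Wu and Yang, 2019). Here the matching must be maintained for two evolving posteriors, each under its own movement budget. Our algorithm reuses the restart test of Ada-Greedy (Luo et al., 2018) and an online form of the low-variance distributions of Dudík et al. (2011). Its forecaster has the rate known from Baby and Wang (2019).

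## 2 Preliminaries

The learner is given a class $\Pi$ of at most $N$ maps from contexts to $[K]$, where $K\ge2$ is a constant. Before round $t$, the adversary chooses a distribution $\mathcal D_t$, using the history and private randomness. A pair $(x_t,r_t)\sim\mathcal D_t$ is drawn, with $r_t\in[0,1]^K$. The learner sees $x_t$, plays $a_t$, and observes $r_t(a_t)$.

Let $\mathcal R_t(\pi)=\mathbb E_{(x,r)\sim\mathcal D_t}\,r(\pi(x))$, and let $\pi_t^\star$ maximize it. Following Luo et al. (2018), define
$$\Delta=\sum_{t=2}^T\max_{\pi\in\Pi}|\mathcal R_t(\pi)-\mathcal R_{t-1}(\pi)|,\qquad \mathrm{Reg}=\mathbb E\sum_{t=1}^T\big(r_t(\pi_t^\star(x_t))-r_t(a_t)\big).$$
The *profile* $B_{\mathcal A}(V)$ of an algorithm $\mathcal A$ is the supremum of $\mathrm{Reg}$ over adversaries with $\Delta\le V$ almost surely. It is nondecreasing in $V$.

Throughout, $1\le\bar V\le T^{1/20}$ and $\ell=\lceil\ln T\rceil$. Tildes hide powers of $\ln(NT)$. We call a nondecreasing $B:[1,\bar V]\to\mathbb R_+$ *admissible* if
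$$B(V)^2B(V')\ge VT^2\qquad\text{for all }1\le V'\le V\le\min\{N^{3/2}V',\bar V\}.\tag{1}$$

## 3 Dynamic Regret Against an Adaptive Adversary

We begin with the baseline. Exp4.S runs exponential weights over $\Pi$ on importance-weighted losses, with learning rate $\eta$. After each update it multiplies the weights by $1-N\mu$ and adds $\mu\le 1/(2N)$ to each.

**Lemma 1.** *Run Exp4.S on a predictable set of rounds. Let $u_t\in\Pi$ be determined before $(x_t,r_t)$ is drawn, and suppose it changes at most $s$ times. The expected regret to $(u_t)$ on these rounds is at most*
$$\frac{(s+1)\ln(1/\mu)+2N\mu T}{\eta}+\eta KT.$$
*In particular, if $\eta\ge T^{-1/2}$, $N\mu=O(\eta^2)$ and $\Delta\le V$, the dynamic regret on these rounds is $\tilde O(\eta T+\sqrt{VT/\eta})$.*

So regret $R=\eta T$ at small budgets comes with regret $T\sqrt{V/R}$ at a larger budget $V$. Condition (1) says that this exchange rate cannot be beaten within a factor $N^{3/2}$.

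### 3.1 The lower bound

Let $\Pi_N$ be the following class on $\{\pm1\}^{N-1}$. Policy $\pi_0$ always plays action 1. For $j\in[N-1]$, policy $\pi_j$ plays action 2 if $x_j=1$, and action 1 otherwise.

**Theorem 1.** *There are absolute constants $c,C>0$ such that every algorithm $\mathcal A$ for $\Pi_N$ satisfies*
$$B_{\mathcal A}(V)^2B_{\mathcal A}(V')\ge c\,VT^2/\ell^{C}\qquad\text{for all }1\le V'\le V\le\min\{N^{3/2}V',T^{1/20}\}.$$

The proof is in Appendix B. Here is the idea, ignoring logarithms.

Call a play of action 2 a *probe*. A probe costs about $\epsilon$. We use $d\approx(V/V')^{2/3}$ policies and two adversaries.

- The slow adversary gives every policy a hidden offset $\pm\delta$, with $\delta\approx\epsilon/\sqrt d$, and redraws the offsets every $\delta^{-2}$ probes. It spends variation $\delta^3$ per probe.
- The fast adversary raises about one policy by $\epsilon$, and redraws every $\epsilon^{-2}$ probes. It spends $\epsilon^3\approx d^{3/2}\delta^3$ per probe.

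A learner must probe rarely against the first adversary and often against the second. Each policy's value has about the same variance under both, but higher moments would tell them apart. We remove this difference in stages of $1/(d\epsilon^2)$ probes, by three devices.

1. With probability $1/d$ per stage, the fast adversary perturbs all policies by $O(\epsilon)$. This matches the second and third posterior moments, at a cost of $\epsilon^3$ per probe.
2. With probability about $d^{-3}$ per stage, each adversary perturbs all policies by $O(\epsilon\sqrt d)$. This matches the higher moments, at a cost of only $\delta^3$ per probe.
3. Such dense perturbations could be detected by pooling evidence across policies. We prevent this by moving their predictable part onto a few specially chosen types of context, which costs nothing in $\Delta$.

### 3.2 Ada-Exp4.S

Algorithm 1 keeps a lower estimate $U$ of the variation. It forecasts each policy's value separately, and doubles $U$ when some forecaster changes too often or its consecutive errors are too correlated.

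We assume $B\le T^{3/4}$, since capping $B$ at this level preserves (1).

**Algorithm 1: Ada-Exp4.S.** For $U=1,2,4,\dots$, run the following *epoch* from scratch.

1. Start Exp4.S with $\eta=B(U)/T$ and $\mu=1/(NT)$. If $N^{3/2}U\ge\bar V$, follow it until round $T$.
2. Otherwise let $\gamma$ be the least power of two that is at least $\max\{8\eta,\sqrt{N^{3/2}U/(\eta T)}\}$, and set $\Lambda=(\eta T/\gamma)^{1/3}U^{2/3}$. Start a forecaster $\hat{\mathcal R}_\epsilon(\pi)$ for each $\pi$ and each scale $\epsilon\in\{1,\frac12,\dots,\gamma\}$.
3. In each *frame* of $w=\lceil T^{9/20}\rceil$ rounds:
   - Set $\Pi^{(1)}=\Pi$. Let $\Pi^{(\epsilon/2)}$ contain the policies in $\Pi^{(\epsilon)}$ whose forecast $\hat{\mathcal R}_\epsilon$ is within $2\epsilon$ of the largest in $\Pi^{(\epsilon)}$.
   - For each scale, call Evaluate$(\Pi^{(\epsilon)},n_\epsilon)$ with $n_\epsilon=\lceil w\eta/\epsilon\rceil$. Pass each estimate to its forecaster.
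   - Follow Exp4.S on the remaining rounds of the frame.
   - End the epoch if some forecaster has $\max\{M,Q\}>\ell^6\Lambda$.

**Procedure Evaluate$(\Pi',n)$.** In each of $n$ rounds, follow a policy drawn from the equal mixture of the uniform law on $\Pi'$ and the law $q_t$ on $\Pi'$ given by
$$q_t(\pi)\propto\exp\Big(\frac1{2N}\sum_{s<t}\frac1{p_s(\pi(x_s))}\Big).$$
The sum is over earlier rounds of this call, and $p_s$ is the action distribution in round $s$. Return each policy's average importance-weighted reward.

**Procedure Forecaster.** Let $Y_1,Y_2,\dots$ be the received estimates multiplied by $\sqrt{n_\epsilon}$. While waiting for $Y_i$, report $F_i/\sqrt{n_\epsilon}$, defined as follows. Write $Z_i=Y_i-F_i$.

- Set $F_1=0$. The index $1$ is a *block* by itself, and the first *segment* starts there.
- If the current segment started at $s$, its blocks are $[s+2^r,s+2^{r+1})$ for $r\ge0$. On such a block, $F_i$ is the average of $Y_s,\dots,Y_{s+2^r-1}$.
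- After seeing $Y_i$ with $i\ge2$, check every interval $I$ of the current block that ends at $i$. If $|\sum_{j\in I}Z_j|>3\ell^2\sqrt{|I|}$ for one of them, end the block and start a new segment at $i$.
- $M$ is the number of blocks so far. $Q$ is the sum of $Z_{i-1}Z_i$ over consecutive indices in a common block.

**Theorem 2.** *For every admissible $B$ and every class of at most $N$ policies, Ada-Exp4.S has profile $\tilde O(B(V))$, simultaneously for all $V\in[1,\bar V]$.*

The proof is in Appendix C.

## 4 Implications

Below, "achievable" means achievable for every class of at most $N$ policies.

**Corollary 1 (Price of being parameter-free).** *The smallest $P$ for which the profile $PV^{1/3}T^{2/3}$ is achievable on $[1,\bar V]$ is $\tilde\Theta(\min\{N^{1/6},\bar V^{1/9}\})$.*

*Proof.* For this profile, (1) reads $P^9\ge\min\{N^{3/2},\bar V\}$. ∎

**Corollary 2 (The bound of Luo et al.).** *Subject to regret $\tilde O(T^{2/3})$ at budget $1$, the best regret achievable at a given budget $V\in[1,T^{1/20}]$ is $\tilde\Theta\big((\min\{\sqrt V,N^{3/4}\}+V^{1/3})T^{2/3}\big)$.*

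*Proof.* For the lower bound, apply Theorem 1 to the pairs $(1,\min\{V,N^{3/2}\})$ and $(V,V)$. For the upper bound, the profile equal to $T^{2/3}$ at $1$ and to the stated value on $(1,V]$ is admissible. ∎

**Corollary 3 (Two budgets).** *Let $1\le V_1\le V_2\le T^{1/20}$ and $\lambda=V_2/V_1$. The smallest $P$ for which regret $PV_i^{1/3}T^{2/3}$ is achievable at both budgets is $\tilde\Theta(1+\min\{\lambda^{1/9},N^{1/2}\lambda^{-2/9}\})$.*

*Proof.* For the corresponding two-step profile, (1) reads $P\ge1$ and $P^3\lambda^{2/3}\ge\min\{\lambda,N^{3/2}\}$. ∎

So serving two budgets can become easier as they move apart. The price peaks at $\lambda=N^{3/2}$ and is gone again at $\lambda=N^{9/4}$.

## 5 Conclusions

On a polynomial range of budgets, one inequality describes every achievable dynamic regret profile against an adaptive adversary, up to logarithms. We leave open the case of larger budgets, the dependence on a growing number of actions, and the right exponent of $N$ when the context distribution is fixed.

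## Appendix A. Preliminaries

We may assume that $T$ is large. "With overwhelming probability" (w.o.p.) means with probability $1-e^{-\Omega(\ell^2)}$. This survives union bounds over polynomially many events.

We use three standard results.

- **Azuma's inequality.** A martingale with $m$ increments bounded by $c$ stays within $\ell c\sqrt m$ of its start w.o.p. If the increment bound holds only up to a stopping time, we apply this to the stopped martingale.
- **Freedman's inequality** (Beygelzimer et al., 2011). Let martingale differences be at most $1$, with total conditional variance $\Sigma$, and fix $\lambda\in(0,1]$. With probability $1-\delta$, their sum is at most $\lambda\Sigma+\ln(1/\delta)/\lambda$.
- **Besbes et al. (2014, Theorem 1).** For two arms and $1\le V\le T/2$, every algorithm has worst-case regret $\Omega(V^{1/3}T^{2/3})$ under budget $V$.

On the all-ones context, $\Pi_N$ is a two-armed bandit. Every algorithm for $\Pi_N$ therefore satisfies
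$$B_{\mathcal A}(V)=\Omega(V^{1/3}T^{2/3}).\tag{2}$$

**Proof of Lemma 1.** Let $c_t=1-r_t$, let $\hat c_t$ be its importance-weighted estimate, and let $P_t$ be the weights. Luo et al. (2018, Appendix B) show that, pathwise and for every $\pi$,
$$c_t(a_t)-\hat c_t(\pi(x_t))\le\frac1\eta\Big(\ln\frac{P_{t+1}(\pi)}{P_t(\pi)}+2N\mu\Big)+\eta\hat c_t(a_t).$$
Take $\pi=u_t$ and telescope between changes, using $P_t\ge\mu$. Predictability makes $\hat c_t(u_t(x_t))$ unbiased, and $\mathbb E\hat c_t(a_t)\le K$. This proves the first claim.

For the second, reset $u_t$ to $\pi_t^\star$ every $L=\lceil\sqrt{T/(\eta V)}\rceil$ rounds. This comparator changes at most $T/L$ times and loses at most $2LV$ to $(\pi^\star_t)$. ∎

**Lemma 2 (Extrapolation).** *Let $1\le r\le D$ and $t\in[0,1]$. There are $t_0,\dots,t_D\in[0,1]$ and reals $c_l$ with $\sum_l|c_l|\le(2D^2t)^r$ such that $q(t)=\sum_lc_lq(t_l)$ for every polynomial $q(x)$ of degree at most $D$ that is divisible by $x^r$.*

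*Proof.* Markov's inequality for polynomials on $[0,1]$ states that $\|q'\|_\infty\le2D^2\|q\|_\infty$. With Taylor's theorem, it gives $|q(t)|\le(2D^2t)^r\|q\|_\infty$. By separation, evaluation at $t$ lies in $(2D^2t)^r$ times the convex hull of the signed evaluations on $[0,1]$. The space has dimension at most $D$, so Carathéodory's theorem finishes the proof. ∎

**Lemma 3 (Barycentric spanner; Awerbuch and Kleinberg, 2008).** *Let $\mathcal U\subseteq\mathbb R^d$ be a subspace of dimension at most $J$. There are coordinates $j_1,\dots,j_J$ and vectors $b_1,\dots,b_J\in[-1,1]^d$ such that $u=\sum_pu_{j_p}b_p$ for all $u\in\mathcal U$.*

*Proof.* Let $X$ be a basis matrix of $\mathcal U$. Choose rows $j_p$ forming a square submatrix $X'$ of largest absolute determinant. By Cramer's rule, the columns $b_p$ of $XX'^{-1}$ have entries in $[-1,1]$. Pad with zero vectors if necessary. ∎

## Appendix B. Proof of Theorem 1

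Put $R=B_{\mathcal A}(V')$ and
$$k=10\ell,\qquad D=k^2,\qquad J=3D^2,\qquad d=\lfloor(V/V')^{2/3}\rfloor-1\le N-1.$$
If $d<J^6$, then $V/V'$ is polylogarithmic and (2) proves the theorem. So assume $d\ge J^6$, and set
$$\epsilon=J^{-6}\sqrt{V/R},\qquad\delta=\frac{2\epsilon}{\sqrt d},\qquad a=5\epsilon\sqrt d,\qquad h=J\sqrt{2d},\qquad n=\Big\lceil\frac{100\ell R}{d\epsilon}\Big\rceil.$$
We will show that $B_{\mathcal A}(V)\ge\epsilon T/(400\ell)$, which implies the theorem. If $nd>T$, this already follows from $B_{\mathcal A}(V)\ge R$. So assume $nd\le T$.

By (2), $\epsilon\le T^{1/40-1/3}$. Also $d\le T^{1/30}$. Hence
$$V\epsilon d^7\le T^{-1/40}.\tag{3}$$
In particular, $da$, $Jha$ and $dh\ell a^2/\epsilon$ are all $o(1)$.

### B.1 Reduction to a Gaussian sequence

We use the first $d$ context coordinates and fix the others at $-1$. Given $b_1,\dots,b_J\in[-1,1]^d$ and $\vartheta=(\xi,\beta)\in\mathbb R^d\times\mathbb R^J$, a round is generated as follows.

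- With probability $1/2$, draw $x$ uniformly and set $\phi=(x,0)$.
- Otherwise draw a uniform $p\in[J]$, a uniform sign $s$, and a sign vector $x'$ with mean $b_p$. Set $x=sx'$ and $\phi=(0,sJe_p)$.
- Draw $g\sim\mathcal N(\langle\vartheta,\phi\rangle,1)$. Action 2 pays $\frac12+\frac{g}{2\ell}$, clipped to $[0,1]$. Every other action pays $\frac12+\frac{\epsilon}{16\ell}$.

Define the *value vector* $v=\xi+\sum_p\beta_pb_p$. Then $\mathbb E\langle\vartheta,\phi\rangle=0$ and $\mathbb E[x\langle\vartheta,\phi\rangle]=v/2$. We will always have $|\langle\vartheta,\phi\rangle|\le2da\le1$, so clipping has a negligible effect on means, and
$$2\ell\,(\mathcal R(\pi_j)-\mathcal R(\pi_0))=v_j/4-\epsilon/16\pm T^{-3}\qquad(j\le d).\tag{4}$$

Let $\mathsf T$ count the rounds with $\max_jv_j\ge\epsilon/2$. Let $\mathsf N$ count the probes, and let $\mathsf G$ be the sum of $\langle\vartheta,\phi_t\rangle$ over probes. By (4),
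$$2\ell\,\mathrm{Reg}\ge\mathbb E\Big[\frac\epsilon{16}\mathsf T+\frac\epsilon8\mathsf N-\mathsf G\Big]-1.\tag{5}$$

The adversary holds $\vartheta$ and $(b_p)$ fixed during each of $n$ *batches*, and afterwards sets $\vartheta=0$. A batch ends after $d$ probes. It ends earlier if $\|\sum\phi_t\phi_t^\top\|>h^2/2$, where the sum is over its probes.

*W.o.p. no batch ends early.* The contexts of the second type contribute a diagonal block of norm at most $dJ^2=h^2/2$. For the first type, draw a uniform sign vector for every round in advance, and let $X$ have at most $d$ of these vectors as rows. Hoeffding's inequality gives $\Pr(u^\top Xu'>s)\le e^{-s^2/2}$ for unit vectors $u,u'$. Take a union bound over two $\frac14$-nets of size at most $9^d$ and over at most $T^d$ sets of rows. W.o.p., every such $X$ has $\|X\|^2=O(d\ell+\ell^2)\le h^2/2$.

At the end of a batch, the matrix $A=h^2I-\sum\phi_t\phi_t^\top$ is positive semidefinite, because each probe has $\|\phi_t\|^2\le h^2/2$. The adversary draws $W\sim\mathcal N(A\vartheta,A)$ and forms
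$$(z,y)=\frac1h\Big(\sum_{\text{probes}}g_t\phi_t+W\Big)\in\mathbb R^d\times\mathbb R^J.$$
Batches that are cut short or left empty by the horizon are completed in the same way.

**Lemma 4.** *Given the past and $\vartheta$, we have $(z,y)\sim\mathcal N(h\vartheta,I)$. Given also $(z,y)$, the law of the batch's contexts, features, actions and observed rewards does not depend on $\vartheta$.*

*Proof.* Include the probes' $g_t$ and $W$ in the batch data. Its likelihood ratio against $\vartheta=0$ is $\exp(h\langle\vartheta,(z,y)\rangle-h^2\|\vartheta\|^2/2)$. So $(z,y)$ is sufficient. The ratio integrates to one for every $\vartheta$, so $(z,y)$ is standard Gaussian when $\vartheta=0$. Tilting gives its law in general. ∎

We call $(z_i,y_i)_{i\le n}$ the *public sequence*. Both adversaries will compute $(b_p)$ from the earlier public data by the same rule. By Lemma 4, we may first generate the hidden states and the public sequence, without reference to the learner. The interaction is then generated batch by batch, by a kernel common to both adversaries. This kernel uses only the earlier interaction and the public sequence up to the current batch.

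### B.2 Two equivalent mixtures

A *component* is a product $P=\bigotimes_{j\le d}P^j$ of finitely supported laws on $[-a,a]$. Write $\bar P$ for its mean, $P^\circ$ for its centered version, and $M_r(P^j)$ for the $r$-th moment of $P^j$.

A monomial $\Psi(P)=\prod_sM_{r_s}(P^{j_s})$ has *weight* $\sum_sr_s$. We extend $\Psi$ linearly to formal combinations $\nu=\sum_lc_l[P_l]$, and put $\|\nu\|=\sum_l|c_l|$. We write $\nu\sim\nu'$ if all monomials of weight at most $D$, including the constant one, agree on $\nu$ and $\nu'$.

A pair of components $(G,S)$ is *regular* if, for every $j$:

- $G^j$ is supported on $\{\pm\delta\}$ and $G^j(\delta)\in[\frac14,\frac34]$;
- $S^j$ is supported on $\{0,\epsilon\}$ and $S^j(\epsilon)\in[\frac1{2d},\frac2d]$.

**Lemma 5.** *For each regular pair there are a component $H$ on $[-5\epsilon,5\epsilon]^d$ and nonnegative combinations $\nu_\pm$ of common mass $\alpha\le J^6/d^3$ such that*
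$$\mathcal M_0:=\frac{[G^\circ]+\nu_+}{1+\alpha}\ \sim\ \mathcal M_1:=\frac{(1-\frac1d)[S^\circ]+\frac1d[H]+\nu_-}{1+\alpha}.$$
*The two mixtures use at most $J$ components in total.*

*Proof.* **Step 1: match weights up to 3.** We want $H^j$ to be centered, with
$$M_r(H^j)=d\,M_r(G^{\circ j})-(d-1)M_r(S^{\circ j})\qquad(r=2,3).$$
By regularity, the required moments satisfy $M_2\in[\epsilon^2,4\epsilon^2]$ and $|M_3|\le2d\delta^3+2\epsilon^3\le3\epsilon^3$. Take the centered law on the two roots of $x^2-(M_3/M_2)x-M_2$. It has these moments, and both roots lie in $[-5\epsilon,5\epsilon]$.

All three components are centered. Hence every monomial of weight at most 3 vanishes on
$$\nu=(1-\tfrac1d)[S^\circ]+\tfrac1d[H]-[G^\circ].$$

**Step 2: reduce the mass to about $1/d$.** Let $O$ be the point mass at the origin, and let $\Psi$ have weight at most $D$.

Let $S_x$ have as its $j$-th coordinate a centered copy of $\epsilon\cdot\mathrm{Bernoulli}(xd\,S^j(\epsilon)/2)$. Then $S_0=O$ and $S_{2/d}=S^\circ$. The $r$-th central moment of a Bernoulli variable is a polynomial of degree at most $r$ in its mean. So $\Psi(S_x)-\Psi(O)$ has degree at most $D$ and is divisible by $x$. By Lemma 2, $[S^\circ]-[O]$ is equivalent to a combination of norm at most $8D^2/d$.

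Let $G_x$ be $G^\circ$ dilated by $x\sqrt d$. As $G^\circ$ is centered, $\Psi(G_x)-\Psi(O)$ is divisible by $x^2$. By Lemma 2 at $t=d^{-1/2}$, $[G^\circ]-[O]$ is equivalent to a combination of norm at most $8D^4/d$.

Adding $\frac1d([H]-[O])$, we get $\nu\sim\nu'$ with $\|\nu'\|\le18D^4/d$. Here $\nu'$ uses at most $2D+4$ components, all on $[-5\epsilon,5\epsilon]^d$.

**Step 3: gain a further factor $d^{-2}$.** Dilate every component of $\nu'$ by $x\sqrt d$. A monomial of weight $r$ is multiplied by $(x\sqrt d)^r$. By Step 1, its value on the dilated combination is therefore divisible by $x^4$. Lemma 2 at $t=d^{-1/2}$ gives $\nu'\sim\nu''$, where
$$\|\nu''\|\le\frac{16D^8}{d^2}\cdot\frac{18D^4}{d}\le\frac{J^6}{d^3}.$$
The combination $\nu''$ uses at most $(D+1)(2D+4)\le J-3$ components on $[-a,a]^d$. Its coefficients sum to zero. Take $\nu_\pm$ to be its positive and negative parts. ∎

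### B.3 The two adversaries

Put $\zeta_{ij}=hz_{ij}\mathbf 1\{|z_{ij}|\le\ell\}$. The *filter update* of a component $P$ after batch $i$ is
$$P^j(\theta)\leftarrow\big(1+\zeta_{ij}(\theta-\bar P^j)\big)P^j(\theta).\tag{6}$$
It preserves probability laws and commutes with translations.

Let $\tau(s)$ be the largest power of two not exceeding $(Jhs)^{-2}$. Both adversaries compute two filters by (6):

- $G$ is reset to the uniform law on $\{\pm\delta\}^d$ every $\tau(\delta)$ batches.
- $S$ is reset to independent $\epsilon\cdot\mathrm{Bernoulli}(1/d)$ coordinates every $\tau(\epsilon)$ batches.

Adversary 0 owns $G$ and has budget $V_0=V'$. Adversary 1 owns $S$ and has budget $V_1=V$. Each keeps a hidden vector $X$, drawn from its own filter initially and whenever that filter is reset.

The batches are grouped into *stages* of $m=\tau(a)$ batches, so resets occur only between stages. In a stage, adversary $b$ acts as follows.

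1. Fix $u=\bar G$ and form the mixtures of Lemma 5. If $(G,S)$ is not regular, use $\mathcal M_0=[G^\circ]$ and $\mathcal M_1=[S^\circ]$ instead.
2. Draw a component $P\sim\mathcal M_b$. The *main* component is $G^\circ$ for $b=0$ and $S^\circ$ for $b=1$. If $P$ is main, let $\theta$ be $X$ minus the mean of the owned filter. Otherwise draw $\theta\sim P$.
3. For each component $P'$ of either mixture, let $P'_i$ be the result of applying (6) for the batches of this stage before batch $i$. In batch $i$, apply Lemma 3 to the span of all the vectors $u+\bar P'_i$. Use the resulting $(b_p)$, together with
$$\xi_i=\theta-\bar P_i,\qquad\beta_{ip}=(u+\bar P_i)_{j_p}.$$
4. If $P$ was not main, redraw $X$ from the owned filter at the end of the stage.

The context distribution changes from batch to batch, but the value vector equals $u+\theta$ throughout the stage.

Finally, suppose a move would make the $\ell_\infty$ path length of $v$ exceed $V_b$. The adversary then sets $\vartheta=0$ forever instead. Since $\|v\|_\infty\le1$, (4) gives $\Delta\le V_b$ surely. Let $\mathbb P_b$ be the resulting law.

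We analyze an auxiliary law $\mathbb Q_b$. It omits this stopping rule, and draws $z_i$ from the density
$$\prod_j\varphi(z_{ij})(1+\xi_{ij}\zeta_{ij})$$
instead of from $\mathcal N(h\xi_i,I)$. Here $\varphi$ is the standard normal density. Everything else is unchanged, including the kernel that generates the interaction.

Under $\mathbb Q_b$, update (6) is exactly Bayes' rule. Induction over batches gives three facts, conditionally on the earlier public data and on the components drawn so far:

- at the start of a stage, $X$ has the law of the owned filter;
- before batch $i$, $\theta$ has law $P_i$;
- $z_i$ is standard Gaussian, because $\xi_i$ has independent centered coordinates.

The induction also uses that $y_i$ is conditionally independent of $\theta$.

**Lemma 6.** *Under $\mathbb Q_b$, w.o.p. the pair $(G,S)$ is regular after every update, and the path length of $v$ is at most $V_b$. Moreover, $\mathrm{TV}(\mathbb P_b,\mathbb Q_b)=o(d^{-3/2})$.*

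*Proof.* **Regularity.** Between resets, $G^j(\delta)$ and $S^j(\epsilon)$ are martingales. While the pair is regular, their increments are at most $2h\ell\delta$ and $2h\ell\epsilon/d$. By Azuma's inequality, they move by at most $2\ell^2/J$ and $2\ell^2/(Jd)$. This proves regularity.

Over one stage, $\bar S$ therefore moves by at most $2\epsilon/d$ in each coordinate. The increments of $\bar G^j$ are at most $h\ell\delta^2$, so w.o.p. it moves by at most $\ell^2h\delta^2\sqrt m\le\epsilon/d$.

**Path length.** Put $\Gamma=800\ell V/J^8$. Then $n/\tau(s)\le\Gamma s^2/\epsilon^3$ for $s\in\{\delta,\epsilon,a\}$. By Chernoff's bound, w.o.p. the number of stages of a given kind is at most twice the bound on its mean, plus $O(\ell^2)$. These additive terms, and the final move to zero, cost $O(\ell^2a)=o(1)$.

For adversary 0, $v=X$ in main stages. The remaining costs are therefore as follows.

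| Source | Adversary | Order of count | Order of jump | Total |
|---|---|---|---|---|
| Reset of $G$ | 0 | $\Gamma\delta^2/\epsilon^3$ | $\delta$ | $O(\Gamma d^{-3/2})$ |
| Stage drawn from $\nu_\pm$ | both | $J^6d^{-3}\Gamma a^2/\epsilon^3$ | $a$ | $O(J^6\Gamma d^{-3/2})$ |
| Reset of $S$ or $G$ | 1 | $\Gamma/\epsilon$ | $\epsilon$ | $O(\Gamma)$ |
| Stage using $H$ | 1 | $d^{-1}\Gamma a^2/\epsilon^3$ | $\epsilon$ | $O(\Gamma)$ |
| Any other stage boundary | 1 | $\Gamma a^2/\epsilon^3$ | $\epsilon/d$ | $O(\Gamma)$ |

Since $J^6\Gamma=o(V)$ and $Vd^{-3/2}=O(V')$, both budgets are respected.

**Total variation.** Let $|\mu|\le2ha$ and $\tilde z=z\mathbf 1\{|z|\le\ell\}$. Since $1+\mu\tilde z\ge\frac12$,
$$\chi^2\big(\mathcal N(\mu,1)\,\|\,\varphi(z)(1+\mu\tilde z)\big)\le2\,\mathbb E_\varphi\big(e^{\mu z-\mu^2/2}-1-\mu\tilde z\big)^2\le4\mu^4+T^{-10}.$$
Without the stopping rule, the chain rule bounds the total Kullback–Leibler divergence by
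$$nd\,(64h^4a^4+T^{-10})\le\ell^{O(1)}V\epsilon d^4+T^{-9}.$$
This is $o(d^{-3})$ by (3). Pinsker's inequality and the path-length bound, which controls the probability of stopping, finish the proof. ∎

### B.4 The adversaries are indistinguishable

**Lemma 7.** *Fix a component $P$ at the start of a stage. For each batch $i$ of the stage and each $j$, there is a polynomial of weight at most $k$ in the moments of $P^j$ that approximates $\bar P_i^j$ within $a2^{-k}$, w.o.p. under $\mathbb Q_b$. Its coefficients depend only on the $\zeta$'s.*

*Proof.* Drop the index $j$. By (6), the moments evolve as
$$M_r\leftarrow M_r+\zeta_i(M_{r+1}-M_rM_1).$$
So $M_r$ is a polynomial in the initial moments, and all its terms have weight at least $r$. Let $E_{r,s}$ be the sum of its terms of weight at least $r+s$. We claim that $|E_{r,s}|\le a^r2^{-s}$ throughout the stage, whenever $r\ge1$ and $r+s\le k+1$.

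For $s=0$, this holds because the filter is a law on $[-a,a]$. For $s\ge1$, $E_{r,s}$ starts at zero and has increments
$$\zeta_i\Big[E_{r+1,s-1}-E_{r,s-1}E_{1,0}-\sum_{q=0}^{s-2}(E_{r,q}-E_{r,q+1})E_{1,s-1-q}\Big].$$
By induction on $s$, the bracket is at most $4s\,a^{r+1}2^{-s}$ in absolute value. Azuma's inequality then gives
$$|E_{r,s}|\le4k\ell^2ha\sqrt m\cdot a^r2^{-s}\le\frac{4k\ell^2}{J}\,a^r2^{-s}\le a^r2^{-s}.$$
The required polynomial is $M_1-E_{1,k}$. ∎

**Lemma 8.** *The laws of the public sequence under $\mathbb Q_0$ and $\mathbb Q_1$ are within total variation $O(1/T)$. The same then holds for the interaction.*

*Proof.* Fix a public history that is regular at the start of a stage. Under both laws, the stage's $z$'s are standard Gaussian and independent of the drawn component. Condition on them.

Subtract the known shifts $hu_{j_p}$ from the stage's $y$'s, and call the resulting vector $y'$. It has law
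$$\sum_P\mathcal M_b(P)\,\mathcal N(\psi_P,I),\qquad \psi_P=\big(h(\bar P_i)_{j_p}\big)_{i,p}.\tag{7}$$
The coordinates $j_p$ depend on $i$ and the $z$'s, but not on which component was drawn. Also $\|\psi_P\|^2\le mJh^2a^2\le1/J$.

By Lemma 7, w.o.p. each $\psi_P$ is within Euclidean distance $2^{-k}$ of a vector $\psi'_P$ whose entries are polynomials of weight at most $k$ in $P$. Replacing $\psi_P$ by $\psi'_P$ changes (7) by at most $2^{-k}$ in total variation, and $\|\psi'_P\|\le1$.

Put $c_P=\mathcal M_0(P)-\mathcal M_1(P)$. By Cauchy–Schwarz with respect to the standard Gaussian,
$$\Big\|\sum_Pc_P\,\mathcal N(\psi'_P,I)\Big\|_1^2\le\sum_{P,P'}c_Pc_{P'}e^{\langle\psi'_P,\psi'_{P'}\rangle}=\sum_{r\ge0}\frac1{r!}\Big\|\sum_Pc_P(\psi'_P)^{\otimes r}\Big\|^2.$$
For $r\le k$, the tensor entries have weight at most $k^2=D$. These terms vanish because $\mathcal M_0\sim\mathcal M_1$. The other terms sum to at most $4\sum_{r>k}1/r!\le T^{-6}$.

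Now sum over at most $T$ stages, and add the probability of an irregular history. ∎

### B.5 Completing the proof

**Probing earns little.** Work under $\mathbb Q_b$, and condition on the drawn component and the public data through batch $i$. The interaction in that batch is then independent of $\xi_i$. The conditional mean of $\xi_{ij}$ is $\zeta_{ij}\operatorname{Var}(P_i^j)$, which is at most $h\ell a^2$ in absolute value. So the batch contributes at most
$$d\,\big(dh\ell a^2+J\,\mathbb E\|u+\bar P_i\|_\infty\big)$$
to $|\mathbb E\mathsf G|$.

The norm is $O(\delta)$ for a main component while the filters are regular. It is $O(\epsilon)$ for $H$, which has probability at most $1/d$. It is $O(a)$ in the remaining cases, which have probability $O(d^{-2})$. Its expectation is thus $O(\epsilon/\sqrt d)=o(\epsilon/J)$, and
$$|\mathbb E\mathsf G|=o(nd\epsilon).\tag{8}$$
We always have $|\mathsf G|\le nd\cdot2da=10\,nd\epsilon\,d^{3/2}$. By Lemma 6, (8) therefore also holds under $\mathbb P_b$.

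**The learner probes rarely.** Under $\mathbb P_0$, the regret is at most $R$. By (5) and (8),
$$\mathbb E\mathsf N\le8(2\ell R+1)/\epsilon+o(nd)\le nd/5.$$
W.o.p. no batch ends early. So the $n$ batches are used up before round $T$ with probability at most $\frac15+o(1)$. By Lemmas 6 and 8, the same bound holds under $\mathbb Q_1$.

**A better policy is often available.** Work under $\mathbb Q_1$, and condition on the public data through batch $i$. By (7), the posterior weight of a component $P$ is proportional to
$$\mathcal M_1(P)\exp\big(\langle\psi_P,y'\rangle-\|\psi_P\|^2/2\big),$$
with both vectors restricted to the batches of the stage so far. Since $\|\psi_P\|^2\le1/J$, w.o.p. every such exponent has absolute value at most $\ell/\sqrt J+2/J\le1$. The main component has prior weight at least $1-2/d$, so it then has posterior weight at least $\frac12$.

Given the main component, $X$ is distributed as the updated filter $S$. If the filters are regular, then $X\ne0$ with probability at least $1-e^{-1/2}>\frac13$. In that case
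$$\max_jv_j\ge\epsilon-\delta-2\epsilon/d\ge\epsilon/2.$$

Given the public data through batch $i$, the event that round $t$ lies in batch $i$ is independent of the hidden state. Summing over $i$ and $t$ gives $\mathbb E_{\mathbb Q_1}\mathsf T\ge\frac16(\frac45-o(1))T$. By Lemma 6, $\mathbb E_{\mathbb P_1}\mathsf T\ge T/10$.

Finally, (5), (8) and $nd\le T$ give
$$2\ell\,B_{\mathcal A}(V)\ge\epsilon T/160-o(\epsilon T)\ge\epsilon T/200.\qquad∎$$

## Appendix C. Proofs for Ada-Exp4.S

Fix an adversary with $\Delta\le V$, where $V\in[1,\bar V]$. Taking $V'=V=U$ in (1) gives $\eta^3T\ge U$ in every epoch.

In an epoch that uses forecasters, $N\le\bar V^{2/3}\le T^{1/30}$. Hence
$$\eta\ge T^{-1/3},\qquad n_\epsilon\ge4N^2,\qquad\eta/\gamma=\Omega(N^{-3/4}),\qquad\Lambda=\Omega(T^{13/40}).$$
The evaluations fit in a frame, since $\sum_\epsilon n_\epsilon\le4w\eta/\gamma\le w/2$.

Fix one forecaster. Let $\mu_i$ be $\sqrt{n_\epsilon}$ times the average of $\mathcal R_t(\pi)$ over its $i$-th evaluation. Let $\mu_i^-$ be $\sqrt{n_\epsilon}$ times the value in the first round of that evaluation. Put
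$$\xi_i=Y_i-\mu_i,\qquad e_i=\mu_i-F_i,\qquad W=2\Delta\sqrt{n_\epsilon},\qquad\kappa=3\ell^2.$$
There are at most $n=T/w$ observations. Both $\sum_i|\mu_i-\mu_{i-1}|$ and $\sum_i|\mu_i-\mu_i^-|$ are at most $W$. Moreover,
$$\sqrt n+W=O(T^{11/40})=O(\Lambda).\tag{9}$$

**Lemma 9.** *Fix weights $|c_i|\le1$, each determined when evaluation $i$ begins. W.o.p., $|\sum_{i\in I}c_i\xi_i|\le\ell^2\sqrt{|I|}$ for all intervals $I$.*

*Proof.* In Evaluate, the quantity $v_t(\pi)=1/p_t(\pi(x_t))$ satisfies $v_t\le2N$ and $\sum_\pi q_t(\pi)v_t(\pi)\le2K$. Since $e^x\le1+2x$ on $[0,1]$, the logarithm of the total weight grows by at most $4K/(2N)$ per round. Therefore
$$\sum_tv_t(\pi)\le4Kn_\epsilon+2N\ln N.$$

Split each round's estimation error into the part due to $(x_t,r_t)$ and the part due to $a_t$. Then $\xi_i$ is a sum of martingale differences bounded by $2N/\sqrt{n_\epsilon}\le1$, with total conditional variance at most $6K$. Apply Freedman's inequality with $\lambda=|I|^{-1/2}$ and failure probability $e^{-\ell^2/2}$. ∎

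**Lemma 10.** *W.o.p., the following hold for every forecaster.*

*(a) If $\Delta\le2U$, then $\max\{M,Q\}\le\ell^6\Lambda$ at all times.*

*(b) As long as $\max\{M,Q\}\le\ell^6\Lambda$, we have $\sum_i\bar e_i^2=\tilde O(\Lambda)$, where $\bar e_i=\min\{|e_i|,3\kappa\}$.*

*(c) $\sum_i(|e_i|-\bar e_i)\le W+\sqrt{n_\epsilon}$.*

*Proof.* Fix a time. Let $\mathcal I$ contain all indices except the last one so far in each block, and put $E=\sum_{i\in\mathcal I}e_i^2$. Every interval $I\subseteq\mathcal I$ has passed the restart test. By Lemma 9,
$$\Big|\sum_{i\in I}e_i\Big|\le4\ell^2\sqrt{|I|}.\tag{10}$$

**$Q$ estimates $E$.** Since $Z_i=e_i+\xi_i$,
$$Q-E=\sum_{i\in\mathcal I}Z_i\xi_{i+1}+\sum_{i\in\mathcal I}Z_i(\mu_{i+1}-\mu_i)+\sum_{i\in\mathcal I}e_i\xi_i.$$
On $\mathcal I$ we have $|Z_i|\le\kappa$, and it is known before evaluation $i+1$ whether the block continues. So the first two sums are at most $\kappa\ell^2\sqrt n$ and $\kappa W$ in absolute value.

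In the third sum, replace $e_i$ by the predictable quantity $\mu_i^--F_i$, clipped to $[-2\kappa,2\kappa]$. This costs at most $\ell^2W$. Extending the sum to all indices costs at most $2\kappa\ell^2M$. Lemma 9 now applies, and we obtain
$$|Q-E|=O(\ell^4)(\sqrt n+W+M).\tag{11}$$
Since $\sum_i\bar e_i^2\le E+9\kappa^2M$, part (b) follows from (9) and (11).

**Part (a).** Let $W_I$ be the variation of $(\mu_i)$ on an interval $I$. Call $I$ *rough* if $W_I>|I|^{-1/2}$. By Hölder's inequality, a family of rough intervals that overlap only at endpoints has size at most
$$\sum_IW_I^{2/3}|I|^{1/3}\le W^{2/3}(2n)^{1/3}.$$
This is $O(\Lambda)$ when $\Delta\le2U$.

Suppose an interval $I$ triggers a restart and ends a segment $I'$. The forecast on $I$ is an average of at least $|I|$ observations from $I'$. Lemma 9 gives
$$3\ell^2\sqrt{|I|}<|I|\,W_{I'}+2\ell^2\sqrt{|I|},$$
so $I'$ is rough. Each segment has $O(\ell)$ blocks, and thus $M=O(\ell\Lambda)$.

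Next cut each block's part of $\mathcal I$ greedily into maximal intervals that are not rough. Each piece except the last in its block becomes rough when extended by one index. So there are at most $M+O(\Lambda)$ pieces. On a piece $I$, (10) gives $|e_i|\le2\kappa/\sqrt{|I|}$. Hence $E=O(\ell^5\Lambda)$, and (11) proves (a).

**Part (c).** For $i\ge2$ we have $|F_i-Y_{i-1}|\le2\kappa$. Indeed, after a restart $F_i=Y_{i-1}$. Otherwise $|Z_{i-1}|\le\kappa$, and a scheduled update moves the forecast by at most $\kappa/2$. It follows that $|e_i|\le3\kappa+|\mu_i-\mu_{i-1}|$. Finally, $|e_1|\le\sqrt{n_\epsilon}$. ∎

**Proof of Theorem 2.** By Lemma 10(a), w.o.p. every epoch has $U\le V$. There are $O(\ell)$ epochs, so it suffices to bound the expected regret of each such epoch by $\tilde O(B(V))$. Note that $\eta T=B(U)\le B(V)$.

First consider an epoch that uses forecasters. Discard its last frame, at cost $w$. In each other frame, measure policy values at the frame's first round. Let $f_\epsilon$ be the largest absolute error of $\hat{\mathcal R}_\epsilon$ on $\Pi^{(\epsilon)}$, and put
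$$X=\sum_\epsilon f_\epsilon\mathbf 1\{f_\epsilon>\epsilon\}.$$
Passing from $\Pi^{(\epsilon)}$ to $\Pi^{(\epsilon/2)}$ keeps the best value if $f_\epsilon\le\epsilon$, and otherwise lowers it by at most $2f_\epsilon$. Every survivor is within $2\epsilon+2f_\epsilon$ of the best value in $\Pi^{(\epsilon)}$. Consequently,
$$\text{every policy in }\Pi^{(\epsilon)}\text{ has suboptimality at most }8\epsilon+2X.\tag{12}$$

By Lemma 10(c), a forecaster's absolute error in a frame is at most $\bar e_i/\sqrt{n_\epsilon}+s_i$, for some $s_i\ge0$ with $\sum_is_i\le1+3\Delta$. An error larger than $\epsilon$ is therefore at most $4\bar e_i^2/(\epsilon n_\epsilon)+2s_i$. Sum over frames and over the $O(N\ell)$ forecasters. Using $w/(\epsilon n_\epsilon)\le1/\eta$ and Lemma 10(b),
$$w\sum_{\text{frames}}X=\tilde O\big(N\Lambda/\eta+NwV\big)=\tilde O(\gamma T).\tag{13}$$
The last step uses $NwV=O(T^{8/15})$. It also uses $N\Lambda/\eta\le\gamma T$, which follows from $N^{3/2}U\le\gamma^2\eta T$.

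Drift within frames costs $O(wV)=O(\eta T)$. Evaluations at scale $\epsilon$ occupy at most a fraction $2\eta/\epsilon$ of the rounds. By (12) and (13), the evaluation rounds have total regret
$$\tilde O(\eta T)+O(\eta/\gamma)\cdot\tilde O(\gamma T)=\tilde O(\eta T).$$

It remains to bound the regret on the Exp4.S rounds.

**Case $V\le N^{3/2}U$.** This case includes an epoch without forecasters. Lemma 1 and (1) bound the regret by
$$\tilde O\big(B(U)+T\sqrt{V/B(U)}\big)=\tilde O(B(V)).$$

**Case $V>N^{3/2}U$.** Use as comparator the first policy of $\Pi^{(\gamma)}$ in a fixed order. It changes only when some forecast changes, hence $\tilde O(N\Lambda)$ times. By Lemma 1, the regret to this comparator is $\tilde O(\eta T+N\Lambda/\eta)=\tilde O(\gamma T)$. By (12) and (13), the comparator's own regret is also $\tilde O(\gamma T)$. Finally, (1) gives
$$\gamma T\le16B(U)+2T\sqrt{N^{3/2}U/B(U)}\le16B(U)+2B(N^{3/2}U)\le18B(V).\qquad∎$$
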